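\documentclass{amsart}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\EIG}{\mathsf{EIG}}
\newcommand{\Cb}{\bar{\mathcal C}_\epsilon}
\newcommand{\R}{\mathbb R}

\begin{document}

\title[Local covariance, symmetry and EIG]{From local covariance to empirical intrinsic geometry -- a short proof by symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Empirical intrinsic geometry (EIG) uses local covariance matrices to recover distances on a manifold that is seen through an unknown deformation. Malik, Shen, Wu and Wu estimated its error when the dimension supplied to the algorithm is correct, too small, or too large. We give a short, self-contained proof of their theorem in all three cases. It rests on the evenness of the normalized covariance in the radius, and on the equivalence of norms on polynomials. Neither curvature expansions nor perturbation expansions of individual eigenvectors are needed. The argument also covers eigenvalues of arbitrary polynomial order in the radius, a case those authors left open.
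\end{abstract}

\maketitle

\section{Introduction}

Much of the geometry of a point cloud can be read from the covariance of its small neighborhoods. For data on a manifold, the large eigenvalues of a local covariance matrix belong to nearly tangent directions, and the small ones reflect the curvature; see, among others, \cite{SW,KM,WW,AKP}. This paper concerns one application of these matrices, empirical intrinsic geometry (EIG).

EIG \cite{TC} goes back to Singer and Coifman \cite{SC}. They observed that a symmetrized Mahalanobis distance undoes a nonlinear observation of a Euclidean latent space, up to a fourth order error in the squared distance. The errors of this method were studied further in \cite{DTGCK}, and a version for probability measures was recently given in \cite{WLM}. For a latent Riemannian manifold of dimension $d$, Malik, Shen, Wu and Wu \cite[Theorem 1]{MSWW} analyzed the distance obtained by inverting the $\alpha$ largest eigenvalues of the covariance, in each of the cases $\alpha=d$, $\alpha<d$ and $\alpha>d$. Theirs is the only proof of this result that we know. It expands the chord to third order in terms of the second fundamental form, computes the tangential and normal blocks of the covariance, and reduces the normal block to diagonal form. It then follows three groups of eigenvectors, at three different scales, with the perturbation theory of \cite[Appendix A]{WW}.

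Our contribution is a proof of the whole theorem without these steps. Let $\epsilon$ be the radius of the neighborhoods and $t$ the latent distance. For $\alpha=d$, the squared EIG distance divided by $t^2$ extends to an \emph{even} $C^2$ function of $(t,\epsilon)$. Its value at the origin is $d+2$, so it equals $d+2+O(t^2+\epsilon^2)$. For $\alpha\ne d$ we need one more observation: a linear functional with small variance on a neighborhood has small derivatives there. This holds because the functional is nearly a polynomial in normal coordinates.

The ingredients are classical. The symmetrization is that of \cite{SC}, and a related distance is expanded about a midpoint in \cite{KHC}. Evenness in $\epsilon$ is another form of the vanishing of odd moments used in \cite{SW,WW,MSWW}. We write spectral projections as Cauchy integrals, as in \cite{Kato}. The polynomial argument is the one behind inverse estimates for finite elements \cite{BS}, and it is suggested by the known link between Mahalanobis distances and Christoffel functions \cite{BPSS}. No result of \cite{MSWW} or \cite{WW} is used in the proof.

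Section \ref{sec:cov} states three facts about the local covariance matrix. Section \ref{sec:eig} states and discusses the theorem. Section \ref{sec:ex} works out an example, and Section \ref{sec:con} concludes. The proofs are in Appendix \ref{app}.

\subsection{Notation and setup}

Let $M$ and $N$ be smooth closed Riemannian manifolds of dimension $d$. Let $\mathsf\Phi:M\to N$ be a diffeomorphism and $\iota:N\to\R^q$ an isometric embedding, both smooth, and put $F=\iota\circ\mathsf\Phi$. Let $P$ be a positive probability density on $M$ of class $C^2$; in \cite{MSWW} it is of class $C^5$. We write $B_\epsilon(x)$ for a geodesic ball in $M$, and $B$ for the closed unit ball of $\R^d$. The number $\epsilon_0\in(0,1)$ is smaller than the injectivity radius of $M$, and is decreased when necessary.

Using a smooth local orthonormal frame, identify $T_xM$ with $\R^d$ and set
\[
f_x(\xi)=F(\exp_x\xi)-F(x),\qquad A_x=\nabla f_x(0)\in\R^{q\times d}.
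\]
The matrix $A_x$ has rank $d$, and its range is the embedded tangent space $\iota_*T_{\mathsf\Phi(x)}N$. Let $\rho_x(\xi)\,d\xi$ be the measure $P\,dV$ in these normal coordinates. As functions of $(x,\xi)$, $f$ is smooth and $\rho$ is $C^2$. By compactness, for $|\xi|\le\epsilon_0$ each $\xi$-derivative of $f_x$ is bounded and $\rho_x$ lies between two positive constants, uniformly in $x$. The constants in $O(\cdot)$ do not depend on $\epsilon$, or on the points and unit vectors involved, unless we say otherwise.

\begin{definition}
Let $S$ be a positive semidefinite matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_q$ and orthonormal eigenvectors $u_1,\dots,u_q$. For $1\le\alpha\le\operatorname{rank}S$, its \emph{truncated inverse} is
\[
\mathcal T_\alpha[S]=\sum_{j\le\alpha}\lambda_j^{-1}u_ju_j^\top .
\]
\end{definition}

If eigenvalues repeat, any choice of eigenvectors is allowed below.

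\section{Three Facts about the Local Covariance Matrix}\label{sec:cov}

We use the normalization of \cite{MSWW}.

\begin{definition}
The \emph{normalized local covariance matrix} at $y=\mathsf\Phi(x)$ is
\[
\Cb(y)=\frac{\int_{B_\epsilon(x)}(F(x')-F(x))(F(x')-F(x))^\top P(x')\,dV(x')}{\epsilon^2\int_{B_\epsilon(x)}P(x')\,dV(x')}.
\]
Its eigenvalues are $\lambda_1(y)\ge\dots\ge\lambda_q(y)$, with orthonormal eigenvectors $u_j(y)$.
\end{definition}

Introduce the rescaled chart
\[
f_{x,\epsilon}(\xi)=\int_0^1\nabla f_x(s\epsilon\xi)\,\xi\,ds=
\begin{cases}
f_x(\epsilon\xi)/\epsilon,&\epsilon\ne0,\\
A_x\xi,&\epsilon=0,
\end{cases}
\]
which is smooth in $(x,\epsilon,\xi)$. Changing variables, we find
\begin{equation}\label{eq:C}
\Cb(y)=C(x,\epsilon):=\frac{\int_Bf_{x,\epsilon}(\xi)f_{x,\epsilon}(\xi)^\top\rho_x(\epsilon\xi)\,d\xi}{\int_B\rho_x(\epsilon\xi)\,d\xi}.
\end{equation}
The right side does not depend on the frame, and it makes sense for zero and negative $\epsilon$. The first lemma exploits this.

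\begin{lemma}\label{lem:even}
For $\epsilon_0$ small, $\lambda_d(y)$ is bounded below by a positive constant, and
\[
T(x,\epsilon)=\mathcal T_d[\Cb(y)],\qquad \Pi(x,\epsilon)=\sum_{j\le d}u_j(y)u_j(y)^\top
\]
extend to $C^2$ functions on $M\times[-\epsilon_0,\epsilon_0]$ that are even in $\epsilon$. Moreover, $\Pi(x,0)$ is the orthogonal projection onto the range of $A_x$, and $A_x^\top T(x,0)A_x=(d+2)I$.
\end{lemma}

An even $C^2$ function has zero gradient at the origin. Taylor's theorem and the compactness of $M$ therefore give
\begin{equation}\label{eq:Pi}
\Pi(x,\epsilon)=\Pi(x,0)+O(\epsilon^2).
\end{equation}
The second lemma controls the directions of small variance.

\begin{lemma}\label{lem:poly}
Fix an integer $k\ge2$. For a unit vector $u\in\R^q$, put $h=u^\top f_{x,\epsilon}$ and $\sigma=(u^\top\Cb(y)u)^{1/2}$. Then
\[
\|h\|_{C^2(B)}:=\sup_B\big(|h|+|\nabla h|+|\nabla^2h|\big)=O(\sigma+\epsilon^k).
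\]
\end{lemma}

The third lemma follows from the second. It says that at a fixed point no eigenvalue has an order strictly between $\epsilon^2$ and $\epsilon^4$. We need it only to express one hypothesis in the form used in \cite{MSWW}.

\begin{lemma}\label{lem:gap}
Fix $y=\mathsf\Phi(x)$, and let $l_y$ be the number of indices $j$ such that $\lambda_j(y)=O(\epsilon^4)$ as $\epsilon\to0$. There is $c=c(x)>0$ such that $\lambda_{q-l_y}(\mathsf\Phi(w))\ge c\epsilon^2$ for all sufficiently small $\epsilon$ and all $w\in B_\epsilon(x)$.
\end{lemma}

\section{Empirical Intrinsic Geometry and the Choice of Dimension}\label{sec:eig}

The points of $M$ are hidden. One observes their images under $F$ and the matrices $\Cb$, and wishes to recover the distance between nearby points of $M$.

\begin{definition}
The \emph{EIG distance of order $\alpha$} between $y,z\in N$ is the nonnegative number given by
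\[
\EIG_\alpha^2(y,z)=\tfrac12\,v^\top\big(\mathcal T_\alpha[\Cb(y)]+\mathcal T_\alpha[\Cb(z)]\big)v,\qquad v=\iota(z)-\iota(y).
\]
\end{definition}

For $\alpha<d$, let $V_\alpha(y)$ be the orthogonal projection of $\operatorname{span}\{u_1(y),\dots,u_\alpha(y)\}$ to $\iota_*T_yN$. For nearby $y$ and $z$, let $\vartheta(y)\in T_yN$ and $\vartheta(z)\in T_zN$ be the shortest vectors with $\exp_y\vartheta(y)=z$ and $\exp_z\vartheta(z)=y$.

\begin{theorem}\label{thm}
Let $x\in M$ and $w\in B_\epsilon(x)$ be at geodesic distance $t$, and put $y=\mathsf\Phi(x)$, $z=\mathsf\Phi(w)$. Suppose that $\Cb(y)$ and $\Cb(z)$ both have rank at least $\alpha$. The following hold for all sufficiently small $\epsilon>0$.
\begin{enumerate}
\item If $\alpha=d$, then
\begin{equation}\label{eq:good}
\EIG_\alpha(y,z)=\sqrt{d+2}\,t+O(t\epsilon^2+t^3).
\end{equation}

\item If $1\le\alpha<d$, then
\begin{equation}\label{eq:rough}
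\EIG_\alpha(y,z)=\sqrt{d+2}\,t+O(t).
\end{equation}
If in addition $\iota_*\vartheta(y)\in V_\alpha(y)$ and $\iota_*\vartheta(z)\in V_\alpha(z)$, then \eqref{eq:good} holds.

\item Let $\alpha>d$ and $\lambda_*=\min\{\lambda_\alpha(y),\lambda_\alpha(z)\}$. Fix $c>0$ and an integer $k\ge2$, on which the implied constants may depend.
\begin{enumerate}
\item If $\lambda_*\ge c\epsilon^{2k}$, then \eqref{eq:rough} holds.
\item If $\lambda_*\ge c\epsilon^2$, then
\begin{equation}\label{eq:over}
\EIG_\alpha(y,z)=\sqrt{d+2}\,t+O\big(t(t/\epsilon+\epsilon)^2\big).
\end{equation}
For $t=\epsilon^\beta$ with $\beta>1$, this error is $O(t^{1+2\min\{1-1/\beta,\,1/\beta\}})$.
\item If $x$ is fixed and $\alpha\le q-l_y$, in particular if $l_y=0$, then the conclusions of \textup{(b)} hold. Here the constants and the threshold for $\epsilon$ depend on $x$.
\end{enumerate}
\end{enumerate}
\end{theorem}

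The proof is given in Appendix \ref{app}. We explain how the statement contains \cite[Theorem 1]{MSWW}.

First, $V_\alpha(y)$ is described there as the subspace of the tangent space generated by the leading $\alpha$ eigenvectors. These eigenvectors need not be exactly tangent, so one may mean either their span or its projection. A tangent vector in the span also lies in the projection, so part (2) covers both readings.

Second, for $\alpha>d$ it is assumed in \cite{MSWW} that no nonzero eigenvalue is of smaller size than $\epsilon^4$. This gives the hypothesis of (3a) with $k=2$. Smaller eigenvalues are left there for future work, and (3a) allows any fixed power of $\epsilon$.

Third, \eqref{eq:over} is asserted in \cite{MSWW} when $\alpha\le q-l_y$ and $\alpha\le q-l_z$. By (3c), the condition at $y$ is enough. Our error for $t=\epsilon^\beta$ implies the error $O(t^{1+\min\{1-1/\beta,\,1/\beta\}})$ stated there. Note that $l_y$ includes the zero eigenvalues, if there are any. This agrees with the proof in \cite{MSWW}, in which exactly $q-d-l_y$ eigenvalues have order $\epsilon^2$. The next section shows that the assertion would be false if they were not counted.

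\section{An Example}\label{sec:ex}

This section is not needed for the proof. Let $M=\R/2\pi\mathbb Z$ carry the uniform density, let $F(s)=(\cos s,\sin s,\sin2s)$, and give $N=F(M)$ the induced metric. The matrix $J$ with columns $F'(x)$, $F''(x)/2$, $F'''(x)/6$ is invertible for $x$ near $0$. With $D=\operatorname{diag}(1,\epsilon,\epsilon^2)$ we have $f_{x,\epsilon}(\xi)=JD\big((\xi,\xi^2,\xi^3)^\top+O(\epsilon\xi^4)\big)$, so
\[
C(x,\epsilon)=JD\big(G+O(\epsilon)\big)DJ^\top,\qquad
G=\begin{bmatrix}1/3&0&1/5\\0&1/5&0\\1/5&0&1/7\end{bmatrix}.
\]
Since $G$ is positive definite, the eigenvalues have exact orders $1$, $\epsilon^2$ and $\epsilon^4$. Also $f_x(\pm t)=\pm tJD\big((1,0,0)^\top+O(t/\epsilon)\big)$ and $(G^{-1})_{11}=75/4$. For the latent points $0$ and $t=\epsilon^\beta$, with $\beta>1$, it follows that
\[
\frac{\EIG_3(y,z)}{\sqrt3\,t}\longrightarrow\frac52\qquad\text{as }\epsilon\to0.
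\]
Thus the error $O(t)$ in (3a) cannot be replaced by $o(t)$.

Appending a zero coordinate to $F$ makes $q=4$ and does not change $\EIG_3$. One eigenvalue has exact order $\epsilon^4$ and $\alpha=3\le q-1$, yet \eqref{eq:over} fails. Hence zero eigenvalues must be counted in $l_y$.

\section{Conclusion}\label{sec:con}

With the correct dimension, EIG owes its accuracy to two reflections: that of the ball through its center, and that of the geodesic through its midpoint. When the dimension is overestimated, the additional terms are controlled by the same symmetry and by a comparison of norms on polynomials. In neither case does the curvature have to be computed.

\begin{thebibliography}{99}

\bibitem{AKP} J. \'Alvarez-Vizoso, M. Kirby and C. Peterson, \emph{Integral invariants from covariance analysis of embedded Riemannian manifolds}, arXiv:1804.10425.

\bibitem{BPSS} B. Beckermann, M. Putinar, E. B. Saff and N. Stylianopoulos, \emph{Perturbations of Christoffel--Darboux kernels. I: detection of outliers}, arXiv:1812.06560.

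\bibitem{BS} S. C. Brenner and L. R. Scott, \emph{The Mathematical Theory of Finite Element Methods}, 3rd ed., Springer, 2008.

\bibitem{DTGCK} C. J. Dsilva, R. Talmon, C. W. Gear, R. R. Coifman and I. G. Kevrekidis, \emph{Data-driven reduction for multiscale stochastic dynamical systems}, arXiv:1501.05195.

\bibitem{KM} D. N. Kaslovsky and F. G. Meyer, \emph{Non-asymptotic analysis of tangent space perturbation}, Inf. Inference \textbf{3} (2014), 134--187.

\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.

\bibitem{KHC} D. Kushnir, A. Haddad and R. R. Coifman, \emph{Anisotropic diffusion on sub-manifolds with application to Earth structure classification}, Appl. Comput. Harmon. Anal. \textbf{32} (2012), 280--294.

\bibitem{MSWW} J. Malik, C. Shen, H.-T. Wu and N. Wu, \emph{Connecting dots: from local covariance to empirical intrinsic geometry and locally linear embedding}, Pure Appl. Anal. \textbf{1} (2019), 515--542. Numbering refers to arXiv:1804.02811.

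\bibitem{SC} A. Singer and R. R. Coifman, \emph{Non-linear independent component analysis with diffusion maps}, Appl. Comput. Harmon. Anal. \textbf{25} (2008), 226--239.

\bibitem{SW} A. Singer and H.-T. Wu, \emph{Vector diffusion maps and the connection Laplacian}, Comm. Pure Appl. Math. \textbf{65} (2012), 1067--1144.

\bibitem{TC} R. Talmon and R. R. Coifman, \emph{Empirical intrinsic geometry for nonlinear modeling and time series filtering}, Proc. Natl. Acad. Sci. USA \textbf{110} (2013), 12535--12540.

\bibitem{WLM} C. Wang, S. Li and C. Moosm\"uller, \emph{Wasserstein Mahalanobis distances for recovering latent geometry}, arXiv:2608.06560.

\bibitem{WW} H.-T. Wu and N. Wu, \emph{Think globally, fit locally under the manifold setup: asymptotic analysis of locally linear embedding}, Ann. Statist. \textbf{46} (2018), 3805--3837.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm}}\label{app}

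We prove the three lemmas, and then the three cases of the theorem.

\begin{proof}[Proof of Lemma \ref{lem:even}]
Differentiation under the integrals in \eqref{eq:C} shows that $C$ is $C^2$ on $M\times[-\epsilon_0,\epsilon_0]$. Since $f_{x,-\epsilon}(-\xi)=-f_{x,\epsilon}(\xi)$, the substitution $\xi\mapsto-\xi$ shows that $C$ is even in $\epsilon$. The mean of $\xi\xi^\top$ over $B$ is $I/(d+2)$, so
\[
C(x,0)=A_xA_x^\top/(d+2).
\]
By compactness, the $d$ nonzero eigenvalues of $C(x,0)$ lie in an interval $(a,b)$ independent of $x$, with $a>0$. By continuity, if $\epsilon_0$ is small, then $C=C(x,\epsilon)$ has $d$ eigenvalues in $(a,b)$ and the others in $[0,a)$. Let $\Gamma\subset\mathbb C$ be the positively oriented circle with diameter $[a,b]$. Cauchy's formula, applied on each eigenvector, gives
\[
\Pi=\frac1{2\pi i}\oint_\Gamma(\zeta I-C)^{-1}\,d\zeta,\qquad
T=\frac1{2\pi i}\oint_\Gamma(\zeta I-C)^{-1}\,\frac{d\zeta}{\zeta}.
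\]
These are smooth functions of $C$, so they are $C^2$ in $(x,\epsilon)$ and even in $\epsilon$. At $\epsilon=0$ they are the projection onto the range of $A_x$ and the pseudo-inverse $(d+2)A_x(A_x^\top A_x)^{-2}A_x^\top$ of $C(x,0)$. The last assertion follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
By \eqref{eq:C} and the bounds on $\rho_x$, we have $\|h\|_{L^2(B)}=O(\sigma)$. The derivatives of order $k+1$ of $h(\xi)=u^\top f_x(\epsilon\xi)/\epsilon$ are $O(\epsilon^k)$ on $B$. Hence its Taylor polynomial $p$ of degree $k$ at $0$ satisfies $\|h-p\|_{C^2(B)}=O(\epsilon^k)$. All norms on the polynomials of degree at most $k$ are equivalent, so
\[
\|h\|_{C^2(B)}\le\|p\|_{C^2(B)}+O(\epsilon^k)=O\big(\|p\|_{L^2(B)}+\epsilon^k\big)=O(\sigma+\epsilon^k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
Let $W\subset\R^q$ be the span of the first and second partial derivatives of $f_x$ at $0$, and let $m=\dim W$. For a unit vector $u\perp W$ we have $u^\top f_{x,\epsilon}=O(\epsilon^2)$ on $B$, so $u^\top C(x,\epsilon)u=O(\epsilon^4)$. By the min-max principle, $\lambda_j(y)=O(\epsilon^4)$ for $j>m$.

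For a unit vector $u\in W$, the quantity $|\nabla(u^\top f_w)(0)|+|\nabla^2(u^\top f_w)(0)|$ is positive at $w=x$. By continuity and compactness, it is at least some $c_0>0$ for all such $u$ and all $w$ near $x$. Thus $\|u^\top f_{w,\epsilon}\|_{C^2(B)}\ge c_0\epsilon$, and Lemma \ref{lem:poly} with $k=2$ gives $u^\top C(w,\epsilon)u\ge c\epsilon^2$ for small $\epsilon$. By the min-max principle, $\lambda_m(\mathsf\Phi(w))\ge c\epsilon^2$. Taking $w=x$, we also see that $m=q-l_y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
We may assume $t>0$. Write $w=\exp_x\xi$ with $|\xi|=t$, so that
\begin{equation}\label{eq:v}
v=\iota(z)-\iota(y)=f_x(\xi)=A_x\xi+O(t^2).
\end{equation}
Abbreviate $\lambda_j=\lambda_j(y)$ and $u_j=u_j(y)$, and put
\[
Q_\alpha=\sum_{j\le\alpha}\frac{(u_j^\top v)^2}{\lambda_j}.
\]
Then $\EIG_\alpha^2$ is the mean of $Q_\alpha$ and the corresponding sum at $z$. Our estimates of $Q_\alpha$ apply to that sum as well, with $x$ and $w$ exchanged. Since $|\sqrt s-\sqrt{d+2}|\le|s-(d+2)|$ for $s\ge0$,
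\begin{equation}\label{eq:sqrt}
\EIG_\alpha^2=t^2\big(d+2+O(\delta)\big)\quad\text{implies}\quad\EIG_\alpha=\sqrt{d+2}\,t+O(t\delta).
\end{equation}

\smallskip
\noindent\textbf{Case 1: $\alpha=d$.}
For a unit tangent vector $\theta$ of $M$, let $\gamma$ be the geodesic with $\gamma'(0)=\theta$. For $|\tau|,|\epsilon|\le\epsilon_0$ define
\begin{align*}
g(\theta,\tau)&=\int_{-1/2}^{1/2}(F\circ\gamma)'(s\tau)\,ds,\\
H(\theta,\tau,\epsilon)&=\tfrac12\,g(\theta,\tau)^\top\big[T(\gamma(-\tau/2),\epsilon)+T(\gamma(\tau/2),\epsilon)\big]g(\theta,\tau).
\end{align*}
The function $g$ is smooth and even in $\tau$, and $g(\theta,0)=A_{\gamma(0)}\theta$. By Lemma \ref{lem:even}, $H$ is $C^2$, is even in $\tau$ and in $\epsilon$, and satisfies $H(\theta,0,0)=d+2$. The unit tangent bundle is compact, so $H=d+2+O(\tau^2+\epsilon^2)$ uniformly in $\theta$.

Choose $\theta$ so that $\gamma(-t/2)=x$ and $\gamma(t/2)=w$. Then $v=t\,g(\theta,t)$, and
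\begin{equation}\label{eq:d}
\EIG_d^2=t^2H(\theta,t,\epsilon)=t^2\big(d+2+O(t^2+\epsilon^2)\big).
\end{equation}
By \eqref{eq:sqrt}, this proves \eqref{eq:good}.

\smallskip
\noindent\textbf{Case 2: $\alpha<d$.}
We have $0\le\EIG_\alpha\le\EIG_d=O(t)$, which gives \eqref{eq:rough}.

Under the additional hypothesis, $\iota_*\vartheta(y)=\Pi(x,0)\eta$ for some $\eta$ in the span of $u_1,\dots,u_\alpha$. The map $\mathsf\Phi$ is Lipschitz, so $|\vartheta(y)|=O(t)$ and $v=\iota_*\vartheta(y)+O(t^2)$. Since $\Pi(x,\epsilon)\eta=\eta$, equation \eqref{eq:Pi} gives $\eta=\iota_*\vartheta(y)+O(\epsilon^2|\eta|)$. Hence $|\eta|=O(t)$ and $v-\eta=O(t^2+t\epsilon^2)$. As $u_j\perp\eta$ for $j>\alpha$,
\[
0\le Q_d-Q_\alpha\le\frac{|v-\eta|^2}{\lambda_d}=O\big(t^2(t^2+\epsilon^4)\big).
\]
Together with \eqref{eq:d} and \eqref{eq:sqrt}, this proves \eqref{eq:good}.

\smallskip
\noindent\textbf{Case 3: $\alpha>d$.}
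(a) For $j\le\alpha$, apply Lemma \ref{lem:poly} with $u=u_j$. Here $\sigma=\sqrt{\lambda_j}\ge\sqrt c\,\epsilon^k$. Since $h(0)=0$ and $\xi/\epsilon\in B$,
\[
|u_j^\top v|=\epsilon\,|h(\xi/\epsilon)|\le t\sup_B|\nabla h|=O\big(t\sqrt{\lambda_j}\big).
\]
So every term of $Q_\alpha$ is $O(t^2)$, and \eqref{eq:rough} follows.

(b) By \eqref{eq:Pi} and \eqref{eq:v}, we have $(I-\Pi(x,\epsilon))v=O(t^2+t\epsilon^2)$. Therefore
\[
0\le Q_\alpha-Q_d\le\frac{|(I-\Pi(x,\epsilon))v|^2}{c\epsilon^2}=O\big(t^2(t/\epsilon+\epsilon)^2\big).
\]
Since $t^2+\epsilon^2\le(t/\epsilon+\epsilon)^2$, equations \eqref{eq:d} and \eqref{eq:sqrt} give \eqref{eq:over}. For $t=\epsilon^\beta$, substitute $t/\epsilon=t^{1-1/\beta}$ and $\epsilon=t^{1/\beta}$.

(c) Lemma \ref{lem:gap}, applied to the points $x$ and $w$ of $B_\epsilon(x)$, supplies the hypothesis of (b).
\end{proof}

\end{document}
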